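# Anytime-Valid Inference from Any Classical Test, with Applications to Regression Adjustment in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Gaussian linear model, a classical $F$-test can be converted into an anytime-valid test using only the final data set, without knowing why the experiment was stopped. We show that for exchangeable observations, *every* valid fixed-$n$ test can be converted. The procedure reruns the classical test on subsamples and adds up its rejection frequencies with universal weights. The result has a nonasymptotic time-uniform Type I error guarantee for any composite null, and it needs no likelihood, group structure or moment bound. The conversion is also asymptotically lossless. Whenever the classical test is asymptotically equivalent to a Wald test, our confidence sequence converges to the Robbins normal mixture confidence sequence with the same $\alpha$. Approximately valid tests pass their fixed-$n$ polynomial error rate on to the time-uniform guarantee, with no strong approximation. Conversely, every anytime-valid test that ignores the order of the data is dominated by a subsampling test. We apply the results to randomization inference with arbitrary regression adjustment, and to Gaussian linear models with unequal variances.

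Keywords: Anytime-Valid Inference, Confidence Sequences, Exchangeability, Subsampling, Reverse Martingales, Boundary Crossing, Regression Adjustment

## 1 Introduction

### 1.1 Classical Tests and Sequential Experiments

Statistics has a large stock of tests that are valid at a fixed sample size despite nuisance parameters. It includes rank tests, permutation tests, conditional tests and conservative solutions of the Behrens–Fisher problem. Their guarantees generally fail when the data determine the sample size. Anytime-valid replacements are usually built one problem at a time, by finding a suitable martingale.

Lindon, Ham, Tingley and Bojinov (2023) showed that linear models need no new analysis. A function of the classical $F$-statistic is already a test martingale. Their confidence sequence is nonasymptotic, and in large samples it is as narrow as the one Robbins (1970) obtained for a Gaussian mean with known variance. The proof uses the group structure of the homoscedastic Gaussian model. Outside that model, their guarantees are asymptotic.

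### 1.2 Reanalysis When the Stopping Rule Is Unknown

Their statistic has a further property, which we call *order invariance*: it does not depend on the order in which observations arrived. This is what allows a reviewer to reassess a finished study, since shared data rarely document the arrival order or the interim looks. Procedures that fit nuisance parameters on past observations lack this property.

We ask which classical tests admit a conversion that is nonasymptotic, order invariant and as efficient as the Gaussian one. There is an apparent obstacle. Fixed-$n$ validity constrains only the marginal law of each $p$-value, whereas sharp sequential boundaries depend on the joint law across sample sizes.

Exchangeability removes the obstacle. Given the first $n$ observations without their order, the first $N$ are a uniformly random subsample of them. The conditional law of the past can therefore be computed from the data, whatever the nuisance parameters are.

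### 1.3 Contributions and Paper Outline

Section 2 reviews earlier work. Section 3 constructs one conversion that applies to all tests. It is valid in finite samples whenever the input is valid (Theorem 3.2). It attains the Robbins boundary, with no inflation of constants, whenever the input is asymptotically a Wald test (Theorem 3.7). A Monte Carlo version keeps the guarantee with any simulation budget.

Section 4 treats regression adjustment. Section 5 proves the underlying maximal inequality and shows that it accounts for all order-invariant sequential tests. Longer proofs are in the appendix.

## 2 Anytime-Valid Inference - A Review

Let $W$ be a standard Brownian motion in $\mathbb R^d$ and fix $\alpha\in(0,1)$. The normal mixture martingale
$$M_t=(1+t)^{-d/2}\exp\{\|W_t\|^2/(2+2t)\}$$
is at least $1/\alpha$ exactly when $\|W_t\|\ge g(t)$, where
$$g(t)^2=(1+t)\{d\log(1+t)+2\log(1/\alpha)\}.\tag{1}$$
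For a starting time $s_0>0$, put
$$\alpha_0=\mathbb P[\exists t\ge s_0:\|W_t\|\ge g(t)].\tag{2}$$
Then $\alpha_0=\mathbb E\min(1,\alpha M_{s_0})\le\alpha$, and $\alpha_0\to\alpha$ as $s_0\to0$ (Robbins and Siegmund, 1970).

The Robbins confidence sequence compares the chi-squared statistic from $n$ Gaussian observations with $u(n/m)^2$, where $u(t)=g(t)/\sqrt t$. The tuning parameter $m>0$ is the mixture precision. It targets standardized effects of size $m^{-1/2}$, which are detected at sample sizes of order $m$. This sequence is our benchmark.

Nonasymptotic extensions rely on special structure. Examples are group invariance (Lindon et al., 2023; Pérez-Ortiz et al., 2024; Lindon, 2026) and known tail bounds (Howard et al., 2021; Ramdas and Martinez-Taboada, 2026). Asymptotic confidence sequences apply more widely (Waudby-Smith et al., 2024; Bibaut et al., 2022; Mathis and Waudby-Smith, 2026). They give up finite-sample validity and require control of estimation errors along the whole sample path.

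Two general conversions are closest to ours. Koning and van Meer (2025) track the null conditional probability that a terminal test will reject; see also Holmes and Walker (2026). This conditions forward in time and so depends on the null distribution. For composite nulls they take an infimum, and they note that it often leaves the test uninformative until the terminal time. Manole and Ramdas (2023) condition backward in time, as we do. They convert concentration inequalities for convex functionals, using reverse submartingales and a union bound over epochs. We require no convexity and take no union bound, which is why we lose no constant.

Several ingredients are classical. Subsample averages are reverse martingales (Hoeffding, 1961; Berk, 1966). Aggregating over random splits or orderings is familiar at fixed $n$ (Meinshausen et al., 2009; de Roos et al., 2025). Expressing a hitting probability through occupation times underlies the clumping heuristic (Aldous, 1989) and the last-exit theory of equilibrium measures (Chung, 1973). We also use a first-passage equation of the type due to Fortet (1943). To our knowledge, the lossless conversion obtained from these ingredients is new.

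## 3 Anytime-Valid Theory for Classical Tests

### 3.1 Notation

Observations $O_1,O_2,\dots$ take values in a standard Borel space. For each $N$, let $p_N(\delta)$ be a $p$-value for a hypothesis indexed by $\delta$, computed from $O_1,\dots,O_N$. It may depend on their order and on an independent random seed, and it may be set to one when $N$ is too small. It is *valid* under $\mathbb P$ if $\mathbb P[p_N(\delta)\le a]\le a$ for all $N$ and all $a\in[0,1]$. We assume joint Borel measurability and use completed measures, so suprema over $\delta\in\mathbb R^d$ are measurable.

Let $\bar\chi_d$ and $\bar\Phi$ be the $\chi^2_d$ and standard normal survival functions, and let $\xi\sim N(0,I_d)$. The nominal level of the boundary at time $s$ is
$$a(s)=\mathbb P[\|W_s\|\ge g(s)]=\bar\chi_d(u(s)^2).$$
For $t>s$, the same probability conditional on $W_t=x$ is
$$k(t,s,x)=\mathbb P\Big[\big\|(s/t)x+\sqrt{s(t-s)/t}\,\xi\big\|\ge g(s)\Big].$$
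It depends on $x$ only through $\|x\|$. Write $K(t,s)$ for its value at $\|x\|=g(t)$.

### 3.2 Sequential Tests from Subsamples

#### 3.2.1 Nonasymptotic Results

We begin with the weights.

**Theorem 3.1.** *There is a nonnegative measure $w$ on $[s_0,\infty)$, with an atom at $s_0$ and no other atoms, such that*
$$\int_{[s_0,t)}K(t,s)\,w(ds)=1\quad\text{for all }t>s_0,\tag{3}$$
$$\int a(s)\,w(ds)=\alpha_0,\tag{4}$$
$$w([T,2T])\le7\{1+u(2T)^2\}\quad\text{for all }T\ge s_0.\tag{5}$$

The measure depends only on $(\alpha,d,s_0)$, and not on the test or the data. Appendix A.2 constructs it as twice the occupation measure of an explicit Markov chain.

For $s\le n/m$, draw $\lceil ms\rceil$ of the first $n$ observations at random without replacement, and test $\delta$ on them at level $a(s)$. Let $\pi_n(s,\delta)$ be the probability of rejection, with the data held fixed. Our statistic is
$$U_n(\delta)=\int_{[s_0,n/m]}\pi_n(s,\delta)\,w(ds),\tag{6}$$
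which is zero for $n<ms_0$. It is order invariant even if the classical test is not. We reject when $U_n(\delta)\ge1$.

**Theorem 3.2.** *Let the observations be exchangeable. For every $c>0$ and $T\le\infty$,*
$$\mathbb P[\exists n\le Tm:U_n(\delta)\ge c]\le\frac1c\int_{s_0\le s\le T}\mathbb P[p_{\lceil ms\rceil}(\delta)\le a(s)]\,w(ds).\tag{7}$$

The proof is in Section 5.1. The left side of (7) is a time-uniform error probability, while the right side contains only fixed-$n$ error probabilities. Combining (7) with (4) gives the following.

**Corollary 3.3.** *If the observations are exchangeable and $p_N(\delta^\star)$ is valid, then $C_n=\{\delta:U_n(\delta)<1\}$ satisfies*
$$\mathbb P[\forall n\in\mathbb N:\delta^\star\in C_n]\ge1-\alpha_0\ge1-\alpha$$
*for every $m>0$. Moreover, $\min\{1,\alpha/U_n(\delta^\star)\}$ is a sequential $p$-value.*

Many tests are only approximately valid. Their errors transfer as well.

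**Corollary 3.4.** *Let the observations be exchangeable, and suppose $\mathbb P[p_N(\delta^\star)\le a]\le a+\epsilon_N$ for all $a$ and $N$. As $m\to\infty$:*

1. *If $\epsilon_N=O(N^{-\gamma})$ for some $\gamma>0$, then $\mathbb P[\exists n:\delta^\star\notin C_n]\le\alpha+O(m^{-\gamma})$.*
2. *If $\epsilon_N=O((\log N)^{-2-\gamma})$ for some $\gamma>0$, that probability is at most $\alpha+o(1)$.*
3. *If $\epsilon_N\to0$, then $\mathbb P[\exists n\le Tm:\delta^\star\notin C_n]\le\alpha+o(1)$ for each finite $T$.*

*The bounds are uniform over any family of distributions sharing the sequence $\epsilon_N$.*

Thus a fixed-$n$ Berry–Esseen or Edgeworth bound becomes a time-uniform bound of the same order. The sequential test also has power one under a weak condition.

**Proposition 3.5.** *If the observations are iid and $\liminf_{s\to\infty}\mathbb P[p_{\lceil ms\rceil}(\delta)\le a(s)]>0$, then $U_n(\delta)\to\infty$ almost surely.*

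Both results are proved in Appendix A.3.

#### 3.2.2 Asymptotic Results

A guarantee as general as Corollary 3.3 might be expected to be conservative. For the usual kind of test, the conservativeness vanishes in the limit.

**Definition 3.6.** For iid observations, the $p$-values $p_N(\delta)$, $\delta\in\mathbb R^d$, are *regular* if
$$\Delta_N:=\sup_\delta\big|p_N(\delta)-\bar\chi_d\big(N\|\Lambda(\tilde\delta_N-\delta)\|^2\big)\big|\to0\quad\text{in probability},$$
where
$$\tilde\delta_N=\delta^\star+\Lambda^{-1}\frac1N\sum_{i\le N}\psi(O_i)$$
for some $\delta^\star\in\mathbb R^d$, some invertible matrix $\Lambda$, and some $\psi$ with mean zero and covariance $I_d$.

The Wald test of any asymptotically linear estimator, with a consistent estimator of its nonsingular covariance, is regular. Indeed, the square root of its statistic is $(1+o_P(1))\sqrt N\|\Lambda(\tilde\delta_N-\delta)\|+o_P(1)$, uniformly in $\delta$. The definition asks for no rate of convergence and concerns one sample size at a time.

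Define the ellipsoids
$$E_n(\lambda)=\{\delta:n\|\Lambda(\tilde\delta_n-\delta)\|^2\le\lambda\,u(n/m)^2\}.$$
The sequence $E_n(1)$ is the Robbins confidence sequence of an oracle who knows the influence function and its covariance.

**Theorem 3.7.** *Let the $p$-values be regular. For all $s_0<t_1<t_2<\infty$ and $\varepsilon\in(0,1)$,*
$$\lim_{m\to\infty}\mathbb P\big[\forall n\in[t_1m,t_2m]:\ E_n(1-\varepsilon)\subseteq C_n\subseteq E_n(1+\varepsilon)\big]=1.\tag{8}$$
*If $p_N(\delta^\star)$ is also valid, then $\mathbb P[\exists n:\delta^\star\notin C_n]$ is at most $\alpha_0$ for every $m$ and converges to $\alpha_0$.*

The proof is in Appendix A.4. In large samples, subsampling behaves like a Brownian bridge, so (3) says that $U_n$ equals one on the Robbins boundary. Equation (4) says that these same weights cost exactly the Brownian crossing probability. The starting time $s_0$ may be chosen as small as desired.

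#### 3.2.3 Example

One might hope to skip the subsampling and reject when $p_n\le c_n$, for fixed thresholds $c_n\in[0,1]$. Whenever $\sum c_n=\infty$, this fails for some test that is valid, regular and order invariant.

Let $O_i$ consist of $y_i\sim N(\delta^\star,1)$ and an independent uniform point of $[0,1)^2$. Let $(V_N,V_N')$ be the sum of the first $N$ points modulo one. These sums are iid uniform. Put $\eta_N=(1+c_1+\dots+c_N)^{-1}$. Set $p_N=V_N'$ if $V_N\le\eta_N$, and use the $z$-test $p$-value otherwise.

Each $p_N(\delta^\star)$ is exactly uniform, and the test is regular because $\eta_N\to0$. But $\sum\eta_Nc_N=\infty$, so by the second Borel–Cantelli lemma the true value is rejected with probability one. For $d=1$, the Robbins thresholds $a(n/m)$ have order $(n\log n)^{-1/2}$, so they fail in this way. Corollary 3.3 and Theorem 3.7 still apply to this test.

### 3.3 Other Boundaries

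**Theorem 3.8.** *Let $g$ be positive, nondecreasing, concave and continuously differentiable on $[s_0,\infty)$, with*
$$g(t)\{g(t)-tg'(t)\}\ge\tfrac23d\,t.$$
*Define $\alpha_0$, $u$, $a$ and $K$ from this $g$, and suppose $\alpha_0<1$. Then Theorems 3.1, 3.2 and 3.7 remain true.*

For example, $g(t)^2=t(c+3\log\log t)$ on $[e,\infty)$ qualifies for all large $c$. The appendix treats these boundaries together with (1).

### 3.4 Converting Classical to Anytime-Valid (with R Code)

It is not necessary to enumerate subsamples. Fix an integer $B\ge1$. Draw a Poisson process on $[s_0,n/m]$ with intensity $Bw$. For each point $s$, run the classical test at level $a(s)$ on a fresh subsample of size $\lceil ms\rceil$. Let $J_n$ be the number of rejections.

**Proposition 3.9.** *Under the assumptions of Corollary 3.3, let $\nu$ be any finite random sample size determined before these draws are made. Then, in testing $\delta^\star$, $\mathbb P[J_\nu>B]\le\alpha$.*

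The proof is in Appendix A.3. As $B$ grows, $J_n/B$ converges in probability to $U_n$. By (5), the expected number of refits is $O(B\log^2(2+n/m))$, so it depends on $n$ only through $n/m$.

Validity uses only that $w\ge0$ and $\int a\,dw\le\alpha$. A numerical approximation of $w$ is therefore safe once it is scaled to meet this condition.

```r
# s, wt: grid approximation of w, scaled so that sum(wt * a(s)) <= alpha
# pvalue: any classical test, as a function of a data frame
a = function(s) pchisq((1 + 1/s) * (d*log(1 + s) - 2*log(alpha)),
                       d, lower.tail = FALSE)
n      = nrow(df)
keep   = ceiling(m * s) <= n
draws  = rep(s[keep], rpois(sum(keep), B * wt[keep]))
rerun  = function(x) pvalue(df[sample(n, ceiling(m * x)), ]) <= a(x)
reject = sum(vapply(draws, rerun, logical(1))) > B
```

The proposition allows any monitoring rule followed by one Monte Carlo evaluation. To monitor the counts themselves, fix $\eta\in(0,1)$, use $B_n=\lceil3\eta^{-2}\log(n(n+1)/\eta)\rceil$, and reject when $J_n\ge(1+\eta)B_n$. If $U_n<1$, the Poisson Chernoff bound limits this event to probability $\eta/(n(n+1))$. The time-uniform error is then at most $\alpha+\eta$.

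## 4 Anytime-Valid Regression-Adjusted Causal Inference

### 4.1 Randomization Inference with Arbitrary Adjustment

Let the units $(x_i,y_i^{(0)},y_i^{(1)})$ be iid. Assign treatments $z_i\sim\text{Bernoulli}(\rho)$ independently of each other and of the units, with $\rho\in(0,1)$ known. We observe $O_i=(x_i,z_i,y_i)$, where $y_i=y_i^{(z_i)}$. Let $H_\delta$ state that $y^{(1)}-\delta$ and $y^{(0)}$ have the same conditional law given $x$. This includes a constant effect $\delta$.

Apply any regression algorithm to the pairs $(x_i,y_i-\delta z_i)$, $i\le N$, and call the residuals $e_i(\delta)$. With the convention $0/0=0$, put
$$T_N(\delta)=\frac{\big|\sum_i(z_i-\rho)e_i(\delta)\big|}{\big\{\sum_i(z_i-\rho)^2e_i(\delta)^2\big\}^{1/2}}.$$
Let $p_N(\delta)$ be the probability of a value at least this large when the assignments are redrawn with the residuals held fixed. This is the covariance adjustment of Rosenbaum (2002), studentized in the manner of Chung and Romano (2013). Take $d=1$.

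**Theorem 4.1.**

1. *Under $H_\delta$, for every regression algorithm and every distribution of the units, $\mathbb P[\forall n:\delta\in C_n]\ge1-\alpha$.*
2. *Suppose the algorithm is least squares with an intercept, the covariates and potential outcomes have finite second moments, and $\operatorname{Cov}(x)$ is nonsingular. Let $\epsilon$ be the population residual of $y$ on $(1,x,z)$, with $\mathbb E\epsilon^2>0$. Then, whether or not any $H_\delta$ holds, the $p$-values are regular with*
$$\delta^\star=\mathbb E[y^{(1)}-y^{(0)}],\qquad\Lambda^{-2}=\sigma^2:=\frac{\mathbb E[(z-\rho)^2\epsilon^2]}{\rho^2(1-\rho)^2}.$$

The proofs for this section are in Appendix A.5. By Theorem 3.7, the limiting radius in part 2 is
$$\frac{\sigma}{\sqrt n}\sqrt{\frac{m+n}{n}\log\frac{m+n}{m\alpha^2}}.\tag{9}$$
This is the limit of the Huber–White radius in Lindon et al. (2023, Theorem 4.2), with their $\phi=m\rho(1-\rho)$. Our sequence has their asymptotic width and adds a finite-sample guarantee under $H_\delta$.

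Under arbitrary effect heterogeneity, Corollary 3.4 gives asymptotic coverage of the average effect over $n\le Tm$. Informative finite-sample coverage of that average is impossible without further assumptions (Bahadur and Savage, 1956).

### 4.2 Linear Models with Unequal Variances

Now let the observations be iid with
$$y\mid x,z=j\ \sim\ N(x'\beta_j,\sigma_j^2),\qquad j\in\{0,1\}.$$
Assume that $\sigma_j>0$ and that $\mathbb E[xx'1\{z=j\}]$ is finite and positive definite. The assignment may depend on $x$ in an unknown way. The target is $\delta^\star=c'(\beta_1-\beta_0)$ for a fixed $c\ne0$. The invariance argument of Lindon et al. (2023) does not remove the variance ratio in this model.

Fit each arm by least squares, with $\nu_j$ residual degrees of freedom, and let $T$ be the Welch statistic for $\delta$. Define $p_N(\delta)$ as the larger of the two-sided tail probabilities of $T$ under $t_{\nu_0}$ and $t_{\nu_1}$. Set it to one if either fit is rank deficient or has no residual degrees of freedom.

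**Theorem 4.2.** *For all values of $(\beta_0,\beta_1,\sigma_0,\sigma_1)$, $\mathbb P[\forall n:\delta^\star\in C_n]\ge1-\alpha$. Moreover, (8) holds with $\Lambda^{-2}$ equal to the asymptotic variance of the least squares contrast.*

Two unknown variances therefore cost nothing in the limit, even with a nonasymptotic guarantee. In the same way, Corollary 3.3 applies to iid data analyzed by Fisher's exact test, by rank tests, or by the exact regression test of Lei and Bickel (2021).

## 5 Exchangeability Results

### 5.1 A Maximal Inequality for Subsample Averages

Let $f_N\ge0$ be a measurable function of $N$ observations, for each $N$. Let $\bar f_{N,n}$ be its average over all ordered choices of $N$ distinct indices from $\{1,\dots,n\}$. Put
$$U_n^f=\sum_{N\le n}\bar f_{N,n}.$$
Without arguments, $f_N$ means $f_N(O_1,\dots,O_N)$.

**Theorem 5.1.** *For exchangeable observations and $c>0$,*
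$$\mathbb P[\exists n:U_n^f\ge c]\le\frac1c\sum_N\mathbb Ef_N.$$

*Proof.* Fix a horizon $L$. For $n\le L$, let $A_n$ be the event that $U_n^f\ge c$ and $U_j^f<c$ for all $n<j\le L$. These events are disjoint, and $A_n$ is unchanged by permuting the first $n$ observations. Exchangeability gives $\mathbb E[1_{A_n}\bar f_{N,n}]=\mathbb E[1_{A_n}f_N]$ for $N\le n$. Hence
$$c\,\mathbb P[A_n]\le\mathbb E[1_{A_n}U_n^f]\le\mathbb E\Big[1_{A_n}\sum_Nf_N\Big].$$
Sum over $n\le L$ and let $L\to\infty$. □

In martingale language, $U^f$ is a nonnegative supermartingale in reversed time. Its transition deletes one observation at random, which is the same operation under every null distribution. The proof also covers a finite population observed in random order.

To obtain Theorem 3.2, take
$$f_N=\int_{\{s_0\le s\le T:\ \lceil ms\rceil=N\}}\mathbb P[p_N(\delta)\le a(s)\mid O_1,\dots,O_N]\,w(ds).$$
Since $\lceil ms\rceil\le n$ exactly when $s\le n/m$, we have $U_n^f=U_n(\delta)$ for $n\le Tm$. The sum $\sum_N\mathbb Ef_N$ is the integral in (7).

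### 5.2 Completeness

Consider a sequential test with rejection regions $R_n$, and let $\tau$ be the first $n$ with $(O_1,\dots,O_n)\in R_n$. It has level $\alpha$ for a family $\mathcal P$ if $\mathbb P[\tau<\infty]\le\alpha$ throughout $\mathcal P$.

**Theorem 5.2.** *Let $\mathcal P$ be any family of exchangeable laws.*

1. *An order-invariant test has level $\alpha$ if and only if there are $f_N\ge0$ such that $\sum_N\mathbb Ef_N\le\alpha$ throughout $\mathcal P$ and $U_n^f\ge1$ on $R_n$ for every $n$.*
2. *For any test of level $\alpha$, there is an order-invariant test of level $2\alpha$ whose probability of not rejecting at time $n$ is at most $2\,\mathbb Q[\tau>n]$, for every $n$ and every exchangeable $\mathbb Q$.*

*Proof.* Sufficiency in part 1 is Theorem 5.1. For the other claims take $f_N=1\{\tau=N\}$, so that $\sum_N\mathbb Ef_N=\mathbb P[\tau<\infty]$. Then $U_n^f$ is the fraction of orderings of the first $n$ observations along which the test rejects by time $n$. If $R_n$ is order invariant, this fraction is one on $R_n$.

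For part 2, reject when $U_n^f\ge1/2$. Theorem 5.1 gives the level. Markov's inequality gives the power bound, since $1-U_n^f$ is nonnegative with mean $\mathbb Q[\tau>n]$. □

## 6 Discussion

For exchangeable data, a valid fixed-$n$ test is enough to obtain a valid sequential one. For regular tests, the sequential version performs in the limit as it would for a Gaussian mean with known variance. The conversion needs only the final data set and the software for the classical test, so it can be applied to a completed study.

The results have limits. Exchangeability excludes response-adaptive assignment and drifting populations. Unlike the closed forms of Lindon et al. (2023), the procedure needs unit-level data, and Section 3.2.3 shows that the classical $p$-value alone cannot suffice in general. Theorem 3.7 concerns large $m$ and sample sizes of order $m$, and we have not quantified efficiency for small $m$. Finally, we obtain sequential $p$-values and confidence sequences. We do not claim that $U_n/\alpha$ is an e-process.

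## A Appendix

In Sections A.1, A.2 and A.4, $g$ is either (1) or a boundary as in Theorem 3.8. Together with Section 5.1, those sections therefore also prove Theorem 3.8. In both cases $g$ is positive, nondecreasing and continuously differentiable, and $\alpha_0<1$.

### A.1 Monotonicity of the Bridge Kernel

The following lemma is the reason that the weights are nonnegative.

**Lemma A.1.** *For each $s\ge s_0$, the function $t\mapsto K(t,s)$ is continuous and nonincreasing on $(s,\infty)$, and it tends to $1/2$ as $t\downarrow s$. Also,*
$$K(t,s)\ge\bar\Phi\big(g(t)\sqrt{1/s-1/t}\big).\tag{10}$$

*Proof.* Put $G(r)=rg(1/r)$ and $H=G^2$. Write $r=1/t$, $h=1/s-1/t$, $x=G(r)$ and $y=G(r+h)$. With $e_1$ the first unit vector, dividing by $s$ in the definition of $K$ gives
$$K(t,s)=\mathbb P[\|xe_1+\sqrt h\,\xi\|\ge y].$$
Continuity is clear. As $t\downarrow s$, we have $y-x=O(h)$ and $\|xe_1+\sqrt h\,\xi\|=x+\sqrt h\,\xi_1+O_P(h)$, which gives the limit $1/2$. Keeping only the first coordinate and using $y-x=g(s)/s-g(t)/t\le g(t)h$ gives (10). It remains to prove monotonicity.

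**Step 1) A Bessel inequality.** Let $\mu(v)=\mathbb E[Ze^{vZ}]/\mathbb E[e^{vZ}]$, where $Z$ is the first coordinate of a uniform point on the unit sphere of $\mathbb R^d$. This is the ratio $I_{d/2}(v)/I_{d/2-1}(v)$ of modified Bessel functions. Their recurrence and product formulas (Watson, 1944) give, for $v>0$,
$$\mu'=1-\mu^2-\frac{d-1}{v}\mu,\qquad\frac{\mu(v)}v=\sum_{i\ge1}\frac2{v^2+j_i^2},$$
where the $j_i$ are the positive zeros of $J_{d/2-1}$. The second identity shows that $\mu'\le\mu/v$. The first then gives $1-\mu^2\le d\mu/v$. So $A=v/\mu(v)$ satisfies
$$A(A-d)\le v^2,\tag{11}$$
a form of a bound of Amos (1974).

**Step 2) A sufficient condition.** Let $Q(\theta,b)=\mathbb P[\|\theta e_1+\xi\|\ge b]$, and let $q=-\partial_bQ>0$. On the sphere of radius $b$, the density of $\theta e_1+\xi$ is proportional to $e^{\theta bZ}$. The divergence theorem therefore gives
$$\partial_\theta Q=\mu(\theta b)\,q.\tag{12}$$
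Now $K=Q(x/\sqrt h,y/\sqrt h)$. With $s$ fixed, $y$ is fixed and $dh/dr=-1$. Taking $v=xy/h$,
$$\frac{dK}{dr}=\frac{q}{2h^{3/2}}\big\{\mu(v)(x+2hG'(r))-y\big\}=\frac{q\,\mu(v)}{2h^{3/2}x}\,(F-hA),$$
where $F=H(r)+hH'(r)$. We need $F\ge hA$.

By (11), $hA(hA-hd)\le H(r)H(r+h)$. The map $z\mapsto z(z-hd)$ is increasing for $z\ge hd$. It therefore suffices to check that
$$H'(r)\ge d\qquad\text{and}\qquad F(F-hd)\ge H(r)H(r+h).\tag{13}$$
With $H$ and $H'$ evaluated at $r$,
$$F(F-hd)=H^2+hH(2H'-d)+h^2H'(H'-d).\tag{14}$$

**Step 3) The mixture boundary.** Put $c=2\log(1/\alpha)$ and $\ell=\log(1+1/r)$. Then
$$H=r(1+r)(d\ell+c),\qquad H'=(1+2r)(d\ell+c)-d,\qquad H''=2(d\ell+c)-\frac{d(1+2r)}{r(1+r)}.$$
The midpoint and trapezoid bounds for $\int_r^{r+1}z^{-1}dz$ give
$$\frac2{1+2r}\le\ell\le\frac{1+2r}{2r(1+r)}.$$
The upper bound yields $H''\le2c$ everywhere, so $H(r+h)\le H+hH'+ch^2$. The lower bound yields
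$$H'-d\ge(1+2r)c,\qquad H'\ge\tfrac12(1+2r)(d\ell+c).$$
Hence $H'\ge d$ and $H'(H'-d)\ge cH$. By (14), $F(F-hd)\ge H(H+hH'+ch^2)$, which proves (13).

**Step 4) The boundaries of Theorem 3.8.** Concavity of $g$ implies concavity of $G$, so $G(r)G(r+h)\le H+hH'/2$. Also,
$$H'=2g(t)\{g(t)-tg'(t)\}/t\ge4d/3,$$
so $H'-d\ge H'/4$. By (14), $F(F-hd)\ge(H+hH'/2)^2$, which proves (13). □

### A.2 Proof of Theorem 3.1 - Existence and cost of the weights

**Step 1) Construction.** By Lemma A.1, we can define an increasing Markov chain by $S_0=s_0$ and
$$\mathbb P[S_{j+1}>t\mid S_j=s]=2K(t,s),\qquad t>s.$$
The chain may jump to $\infty$, where it stays. Its transitions have no finite atoms. For Borel sets $A\subseteq[s_0,\infty)$, define
$$w(A)=2\sum_{j\ge0}\mathbb P[S_j\in A].$$
This measure has mass two at $s_0$ and no other atoms.

Fix $T\ge s_0$ and put $h=\min\{g(2T)^{-2},(2T)^{-1}\}$. By (10), from any state $s\le T$, the reciprocal of the chain drops by at least $h$ with probability at least $2\bar\Phi(1)$. The chain therefore leaves $[s_0,T]$ after finitely many steps, almost surely.

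For $t>s_0$, exactly one $j$ thus satisfies $S_j<t<S_{j+1}$, almost surely. Taking expectations gives
$$1=\sum_j\mathbb E\big[1\{S_j<t\}\,2K(t,S_j)\big],$$
which is (3).

**Step 2) Growth.** Split $[T,2T]$ into $\lceil u(2T)^2\rceil$ intervals $[s',t]$ with $1/s'-1/t\le g(2T)^{-2}$. By (3) and (10), each has mass at most $1/\bar\Phi(1)<7$. This proves (5).

**Step 3) Cost.** The process $\widetilde W_r=rW_{1/r}$ is a Brownian motion. Let
$$r^\star=\inf\{r\in(0,1/s_0]:\|\widetilde W_r\|\ge G(r)\},$$
with $\inf\emptyset=\infty$. Then $\mathbb P[r^\star<\infty]=\alpha_0<1$, so $r^\star>0$ almost surely by Blumenthal's zero-one law. By continuity, $\|\widetilde W_{r^\star}\|=G(r^\star)$ when $r^\star$ is finite. In particular, $r^\star$ has no finite atoms.

The strong Markov property at $r^\star$ gives, for every $s\ge s_0$,
$$a(s)=\mathbb P\big[\|\widetilde W_{1/s}\|\ge G(1/s)\big]=\mathbb E\big[1\{s<1/r^\star\}\,K(1/r^\star,s)\big].$$
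Integrate against $w$ and apply (3) at $t=1/r^\star$. The result is $\int a\,dw=\mathbb P[1/r^\star>s_0]=\alpha_0$. □

### A.3 Proofs of Corollary 3.4 and Propositions 3.5 and 3.9

*Corollary 3.4.* By (4) and (7), the error probability up to time $Tm$ is at most
$$\alpha+\int_{s\le T}\epsilon_{\lceil ms\rceil}\,w(ds).$$
By (5), the interval $[2^js_0,2^{j+1}s_0]$ has mass $O(1+j)$. In case 1, the integral is bounded by a constant times $m^{-\gamma}\sum_j(1+j)2^{-j\gamma}$. In case 2, it is bounded by a constant times $\sum_j(1+j)(j+\log m)^{-2-\gamma}$, which tends to zero. In case 3, it is at most $w([s_0,T])\sup_{N\ge ms_0}\epsilon_N$. □

*Proposition 3.5.* Since $g(t)/t\to0$, we have $K(t,s)\to a(s)$ as $t\to\infty$. If $w$ were finite, dominated convergence in (3) would give $\alpha_0=1$. So $w$ has infinite mass, although it is finite on bounded sets.

Take the functions $f_N$ of Section 5.1 with $T=\infty$. The hypothesis then implies $\sum_N\mathbb Ef_N=\infty$. Each $f_N$ is bounded, so the strong law for U-statistics (Hoeffding, 1961) gives $\bar f_{N,n}\to\mathbb Ef_N$ almost surely. Fatou's lemma gives $U_n(\delta)\to\infty$. □

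*Proposition 3.9.* Given the data and $\nu$, the count $J_\nu$ is Poisson with mean $BU_\nu(\delta^\star)$. Let $\Gamma\sim\text{Gamma}(B+1,1)$ be independent of everything else. Applying (7) conditionally on $\Gamma$,
$$\mathbb P[J_\nu>B]=\mathbb P[\Gamma\le BU_\nu(\delta^\star)]\le\mathbb P[\exists n:U_n(\delta^\star)\ge\Gamma/B]\le\alpha B\,\mathbb E[1/\Gamma]=\alpha.\qquad\square$$

### A.4 Proof of Theorem 3.7 - The conversion is lossless

Write $\psi_i=\psi(O_i)$, let $\bar\psi_n$ be the mean of the first $n$ of these, and put
$$x_n(\delta)=\frac n{\sqrt m}\,\Lambda(\tilde\delta_n-\delta).$$
Then $\delta\in E_n(\lambda)$ exactly when $\|x_n(\delta)\|^2\le\lambda g(n/m)^2$.

**Lemma A.2.** *Fix $s\ge s_0$ and $h>0$. With an empty supremum read as zero,*
$$D_m(s):=\sup_{(s+h)m\le n\le t_2m}\ \sup_\delta\big|\pi_n(s,\delta)-k(n/m,s,x_n(\delta))\big|\to0\quad\text{in probability.}$$

*Proof.* Let $N=\lceil ms\rceil$. Let $I$ be a random ordered sample of $N$ distinct indices from $\{1,\dots,n\}$. Write $\mathbb P_n$ for probability over $I$ and the seed, with the data fixed. The oracle statistic of Definition 3.6, evaluated on this subsample, is
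$$Q_I(\delta)=\frac mN\Big\|\frac Nn\,x_n(\delta)+Y_I\Big\|^2,\qquad Y_I=\frac1{\sqrt m}\sum_{i\in I}(\psi_i-\bar\psi_n).$$

Take $0<\eta<\min\{a(s),1-a(s)\}$, and define $c_\pm$ by $\bar\chi_d(c_\pm)=a(s)\mp\eta$. Let $b_n$ be the $\mathbb P_n$-probability that $\Delta_N$, evaluated on the subsample, exceeds $\eta$. For every $\delta$,
$$\mathbb P_n[Q_I(\delta)\ge c_+]-b_n\le\pi_n(s,\delta)\le\mathbb P_n[Q_I(\delta)\ge c_-]+b_n.\tag{15}$$
Theorem 5.1, applied with a single nonzero $f_N$, gives
$$\mathbb P[\exists n\ge N:b_n\ge\eta]\le\mathbb P[\Delta_N>\eta]/\eta\to0.\tag{16}$$

We now use the finite population central limit theorem (Hájek, 1960). It says that a standardized sum sampled without replacement is asymptotically standard normal if the sampling fraction has a limit in $(0,1)$ and the largest squared deviation is negligible relative to the sum of squared deviations.

Almost surely, the empirical covariance of $\psi_1,\dots,\psi_n$ tends to $I_d$, and $\max_{i\le n}\|\psi_i-\bar\psi_n\|=o(\sqrt n)$. Fix such a data sequence. By the Cramér–Wold device, whenever $n/m\to t\in[s+h,t_2]$,
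$$Y_I\Rightarrow N\big(0,\,s(t-s)t^{-1}I_d\big).$$

Let $k_c$ denote $k$ with $g(s)^2$ replaced by $sc$. We claim that, for each $c>0$,
$$\sup_{(s+h)m\le n\le t_2m}\ \sup_{x\in\mathbb R^d}\Big|\mathbb P_n\Big[\frac mN\Big\|\frac Nnx+Y_I\Big\|^2\ge c\Big]-k_c(n/m,s,x)\Big|\to0.\tag{17}$$
Any sequence of choices $(n,x)$ has a subsequence along which $n/m$ converges and either $x$ converges or $\|x\|\to\infty$. In the first case both probabilities have the same limit, by Slutsky's theorem. In the second case both tend to one. This proves (17).

The same subsequence argument shows that $k_c(t,s,x)\to k(t,s,x)$ as $c\to u(s)^2$, uniformly over $t\in[s+h,t_2]$ and $x\in\mathbb R^d$. Combine (15)–(17), letting first $m\to\infty$ and then $\eta\to0$. □

*Proof of Theorem 3.7.* For $t>s_0$, define
$$V(t,x)=\int_{[s_0,t)}k(t,s,x)\,w(ds).$$
This function is continuous by dominated convergence, because $w$ is locally finite and has no atoms above $s_0$. By (12), it is a strictly increasing function of $\|x\|$. By (3), it equals one when $\|x\|=g(t)$.

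Compactness of $[t_1,t_2]$ therefore gives $\omega>0$ such that, on this interval,
$$\begin{aligned}V(t,x)&\le1-\omega&&\text{if }\|x\|^2\le(1-\varepsilon)g(t)^2,\\V(t,x)&\ge1+\omega&&\text{if }\|x\|^2\ge(1+\varepsilon)g(t)^2.\end{aligned}\tag{18}$$

For $0<h<t_1-s_0$,
$$\sup_{t_1m\le n\le t_2m}\ \sup_\delta\big|U_n(\delta)-V(n/m,x_n(\delta))\big|\le\int_{[s_0,t_2]}D_m(s)\,w(ds)+\sup_{t\in[t_1,t_2]}w((t-h,t]).$$
Since $D_m\le1$, Lemma A.2 and dominated convergence show that the integral tends to zero in mean. The last term tends to zero with $h$, because $w$ has no atoms above $s_0$. So the left side tends to zero in probability. With (18), this proves (8).

For the second claim, the upper bound follows from (4) and (7). For the lower bound, note that $x_n(\delta^\star)=m^{-1/2}\sum_{i\le n}\psi_i$. By (8) and Donsker's theorem,
$$\liminf_{m\to\infty}\mathbb P[\exists n:\delta^\star\notin C_n]\ge\mathbb P\big[\exists t\in[t_1,t_2]:\|W_t\|^2>(1+\varepsilon)g(t)^2\big].$$
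Let $\varepsilon\downarrow0$, $t_1\downarrow s_0$ and $t_2\uparrow\infty$. The right side increases to $\mathbb P[\exists t>s_0:\|W_t\|>g(t)]$.

This probability equals $\alpha_0$. Indeed, $g$ is locally Lipschitz, so the strong Markov property and the local law of the iterated logarithm show that the path strictly crosses the boundary immediately after first reaching it. □

### A.5 Proofs for Section 4

*Proof of Theorem 4.1.* Under $H_\delta$, the assignments are independent of the pairs $(x_i,y_i-\delta z_i)$, and hence of the residuals. Conditionally on the residuals, $p_N(\delta)$ is an exact upper tail probability. It is therefore valid, and Corollary 3.3 gives part 1.

For part 2, write $\zeta=z-\rho$, $v=\rho(1-\rho)$ and $h=\delta-\delta^\star$. By randomization, the population coefficient of $z$ is $\delta^\star$. The residual $\epsilon$ is orthogonal to $1$, $x$ and $\zeta$. Below, bold letters denote vectors over the $N$ units.

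Let $P$ be the projection onto the intercept and the covariates. Then $\boldsymbol e(\delta)=(I-P)(\boldsymbol\epsilon-h\boldsymbol\zeta)$. Rescaling the residuals does not change the test, so we may replace them by
$$\boldsymbol e=(I-P)(c_1\boldsymbol\epsilon-c_2\boldsymbol\zeta),\qquad(c_1,c_2)=(1,h)/\sqrt{1+h^2}.$$

The law of large numbers gives $\|P\boldsymbol\epsilon\|=o_P(\sqrt N)$. Independence gives $\mathbb E\|P\boldsymbol\zeta\|^2=v\,\mathbb E\operatorname{tr}P=O(1)$. Finite variance gives $\max_i|\epsilon_i|=o_P(\sqrt N)$. Hence, uniformly in $h$,
$$\begin{aligned}
\max_i|e_i|&=o_P(\sqrt N),\\
N^{-1}\|\boldsymbol e\|^2&=c_1^2\,\mathbb E\epsilon^2+c_2^2v+o_P(1),\\
N^{-1}\textstyle\sum_i\zeta_i^2e_i^2&=\mathbb E[\zeta^2(c_1\epsilon-c_2\zeta)^2]+o_P(1),\\
N^{-1/2}\boldsymbol\zeta'\boldsymbol e&=c_1N^{-1/2}\boldsymbol\zeta'\boldsymbol\epsilon-c_2\sqrt N\,(v+o_P(1))+o_P(1).
\end{aligned}\tag{19}$$
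The limits in the second and third lines are bounded, and bounded away from zero, since $\zeta^2\ge\min(\rho,1-\rho)^2$.

Put $\kappa=\max_i|e_i|/\|\boldsymbol e\|$, which is uniformly $o_P(1)$. For redrawn assignments $\zeta_i^*$, the Berry–Esseen theorem puts $\sum\zeta_i^*e_i/(\sqrt v\|\boldsymbol e\|)$ within Kolmogorov distance $O(\kappa)$ of $N(0,1)$. The ratio $\sum\zeta_i^{*2}e_i^2/(v\|\boldsymbol e\|^2)$ has conditional mean one and variance $O(\kappa^2)$. Therefore
$$p_N(\delta)=2\bar\Phi(T_N(\delta))+o_P(1)\quad\text{uniformly in }\delta.$$

Let $\psi=\zeta\epsilon/(v\sigma)$, and fix $L>0$. For $\sqrt N|h|\le L$, (19) gives
$$T_N(\delta)=\sqrt N\,|\bar\psi_N-h/\sigma|+o_P(1)$$
uniformly. For $\sqrt N|h|>L$ and $N\ge L^2$, we have $\sqrt N|c_2|\ge L/\sqrt2$. Both $T_N(\delta)$ and $\sqrt N|\bar\psi_N-h/\sigma|$ then exceed $c_0L-O_P(1)$, where $c_0>0$ and the $O_P(1)$ term do not depend on $L$. Letting $N\to\infty$ and then $L\to\infty$ proves regularity with $\Lambda=1/\sigma$. □

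*Proof of Theorem 4.2.* Fixed-$n$ validity is due to Mickey and Brown (1966), and we recall a short proof. Conditionally on a design for which the test is defined, the statistic at $\delta^\star$ has the law of
$$Z\big/\sqrt{\lambda V_1+(1-\lambda)V_0}$$
for some $\lambda\in[0,1]$. Here $Z\sim N(0,1)$ and $V_j\sim\chi^2_{\nu_j}/\nu_j$ are independent. For $b>0$, the function $v\mapsto2\bar\Phi(b\sqrt v)$ is convex. The conditional probability that $|T|\ge b$ is thus at most
$$\lambda\,\mathbb P[|t_{\nu_1}|\ge b]+(1-\lambda)\,\mathbb P[|t_{\nu_0}|\ge b],$$
which is at most the larger of the two tails. So the $p$-value is valid, and Corollary 3.3 applies.

Put $\Omega_j=\mathbb E[xx'1\{z=j\}]$. The least squares estimator in arm $j$ is asymptotically linear, with square-integrable influence function $\Omega_j^{-1}x(y-x'\beta_j)1\{z=j\}$. The Welch variance estimator, multiplied by $N$, converges in probability to $\sum_j\sigma_j^2c'\Omega_j^{-1}c>0$. Both $\nu_j$ tend to infinity, so the $t$ tails converge uniformly to normal tails. The $p$-values are therefore regular, and Theorem 3.7 applies. □
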